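\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{Strategy-proofness and Constrained Efficiency in Large Markets beyond Weak Priority Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

When school priorities are incomplete, no strategy-proof mechanism always selects a constrained efficient matching. This paper determines when that conflict survives in large markets. The number of schools is fixed, and $n$ students are drawn independently from a density that is bounded above and away from zero. Suppose first that schools ignore differences of at most $\delta$ in continuous scores. Let each school rank a student by her best score at any school, capped at her score at that school plus $\delta$. Deferred acceptance with these rankings is stable and strategy-proof, and with high probability no stable Pareto improvement benefits more than $O(\log n)$ students. If instead two schools sort students into fixed classes, there is a market in which every stable and asymptotically strategy-proof mechanism leaves a constant fraction of the students improvable. For partial-order priority rules that satisfy a mild regularity condition, we show that the two goals are asymptotically compatible in every market if and only if at most one school's rule has a \emph{cliff}, a generalization of a tie among a positive mass of students. Whenever they are compatible, deferred acceptance with a suitable preference-independent tie-breaking attains both.

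\newpage

\section{Introduction}

School priorities usually leave many pairs of students unranked. The deferred acceptance (DA) mechanism needs complete rankings, and the comparisons added to obtain them can be costly: its outcome may be Pareto dominated by another matching that respects every genuine priority. The stable improvement cycles (SIC) mechanism of Erdil and Ergin (2008) and the efficiency-adjusted deferred acceptance (EADA) mechanism of Kesten (2010) remove this loss. Both select constrained efficient matchings.

Both can also be manipulated. Erdil and Ergin (2008) show that this is true of every constrained efficient mechanism, and Abdulkadiro\u{g}lu et al. (2009) show that no strategy-proof mechanism Pareto dominates DA with a fixed tie-breaking. The loss from tie-breaking is therefore usually regarded as the price of strategy-proofness.

These conclusions were reached for weak orders. Kitahara and Okumura (2021, 2026) argue that natural policies often produce partial orders instead. Their first example is a school that ignores small differences in test scores. They prove that the SIC and EADA mechanisms remain constrained efficient under partial orders, but these results leave the incentive problem in place. Since partial orders include weak orders, one might expect that problem only to get worse.

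We show that in large markets it can disappear. Throughout, the number of schools is fixed, and students are drawn independently from a density that is bounded above and away from zero. Suppose that student $i$ has a score $x_s(i)\in[0,1]$ at each school $s$ and that differences of at most $\delta$ confer no priority. Run DA with school $s$ ranking the students by
\begin{equation}
\min\Big\{x_s(i)+\delta,\ \max_t x_t(i)\Big\}. \label{index}
\end{equation}
We call this the capped deferred acceptance (CDA) mechanism. It is stable and strategy-proof in every finite problem, and the ranking uses no information about preferences, capacities or the distribution of students. With high probability, \emph{every} stable matching satisfies
\begin{equation*}
\#\{\text{students who prefer it}\}\le C\big(\#\{\text{students who prefer the CDA outcome}\}+\log n\big),
\end{equation*}
where $C$ does not depend on the number $n$ of students (Theorem 2). By contrast, ranking students by their raw scores can leave a constant fraction of them improvable, and repairing that outcome by the SIC or EADA mechanism creates gains from manipulation that do not vanish (Proposition 2).

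Market size alone does not explain this result. If two schools divide scores into fixed classes, or give walk-zone priority, there is a market in which no stable mechanism is even approximately strategy-proof and approximately constrained efficient. This holds also for random mechanisms that know the distribution (Theorem 4). Thus, two apparently similar ways of coarsening the same scores have opposite consequences.

Our characterization identifies the source of the difference. A priority rule has a \emph{cliff} if some group of students can be outranked, but nobody can outrank a small part of it without outranking a substantial part. For partial-order rules that satisfy a mild regularity condition, strategy-proofness and constrained efficiency are asymptotically compatible in every market if and only if at most one school has a cliff (Theorem 5). In that case either property can be made exact. A CDA mechanism is exactly strategy-proof and asymptotically constrained efficient. The SIC and EADA mechanisms started from its rankings are exactly constrained efficient and asymptotically strategy-proof.

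Several earlier studies are closely related. Huang et al. (2017) introduce stability up to a score tolerance and adapt the EADA mechanism to it, and Dur et al. (2019) treat general allowable priority violations. Hamdan (2026) considers a tolerance of $k$ ranks. His mechanisms are strategy-proof only for $k=0$, and constrained efficient only at the two extreme values of $k$. Ehlers and Westkamp (2018) ask which weak priority structures admit a mechanism with both properties exactly, and find that few do. Che and Tercieux (2019) obtain approximate stability and approximate Pareto efficiency in markets with many small schools. Our mechanisms are exactly stable, and our benchmark is constrained efficiency.

The proofs use three existing ideas. We describe DA by cutoffs, as in Azevedo and Leshno (2016). A common index turns cutoffs into prices, as the single lottery does in Abdulkadiro\u{g}lu et al. (2015). Finally, a student's most valuable priority serves as her income in the competitive interpretation of top trading cycles by Dur and Morrill (2018) and Leshno and Lo (2021). To our knowledge, capping this income so as to keep exact stability is new, as are the resulting efficiency bounds and the characterization by cliffs.

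\section{Model}

There is a set $I$ of $n$ students and a set $S$ of $m\ge2$ schools. Student $i$ has a linear order $P_i$ on $S\cup\{\emptyset\}$, where $\emptyset$ is the outside option. School $s$ has a capacity $q_s\ge1$ and a priority relation $\succ_s$ on $I$ that contains no cycle. A matching $\mu$ gives each student a school or $\emptyset$ and respects the capacities. Student $i$ is a \textbf{claimant} of $s$ at $\mu$ if $sP_i\mu(i)$.

A matching is \textbf{stable} if nobody prefers $\emptyset$ to her assignment, every school with a claimant is full, and no claimant of a school has priority there over a student assigned to it. A stable matching is \textbf{constrained efficient} if no stable matching Pareto dominates it for the students.

Let $G(\mu,\nu)$ be the number of students who prefer $\nu$ to $\mu$, and $H(\mu,\nu)$ the number who prefer $\mu$ to $\nu$. The \textbf{loss} of a stable matching $\mu$ is
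\begin{equation*}
\Lambda(\mu)=\max\{G(\mu,\nu)\mid \nu\text{ is stable and }H(\mu,\nu)=0\}.
\end{equation*}
Thus, $\mu$ is constrained efficient if and only if $\Lambda(\mu)=0$.

An \textbf{extension profile} $\succ^\ast$ consists of linear orders $\succ_s^\ast\supseteq\succ_s$. DA always means the student-proposing algorithm. We use three known results.

\begin{remark}
(Gale and Shapley, 1962; Dubins and Freedman, 1981; Roth, 1982) For a fixed extension profile $\succ^\ast$, DA is strategy-proof. Its outcome is stable for $\succ^\ast$ and hence for $\succ$.
\end{remark}

\begin{remark}
(Kitahara and Okumura, 2021, 2026) If every $\succ_s$ is transitive, the SIC and EADA mechanisms started from any $\succ^\ast$ yield constrained efficient matchings that weakly Pareto dominate the DA outcome for $\succ^\ast$.
\end{remark}

\begin{remark}
(Erdil, 2014) A matching that Pareto dominates a stable matching fills the same number of seats at every school. Hence it leaves the same students unmatched.
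\end{remark}

\subsection{Priority rules}

In order to let the market grow, we derive priorities from public attributes such as scores and addresses. A \textbf{priority rule} is a probability space $(X,\lambda)$ of attributes together with a measurable relation $\rhd\subseteq X\times X$ that contains no cycle. School $s$ uses the rule $(X_s,\lambda_s,\rhd_s)$, student $i$ has an attribute $x_s(i)\in X_s$, and $i\succ_s j$ if and only if $x_s(i)\rhd_s x_s(j)$. If $z\rhd x$, we call $z$ a \textbf{superior} of $x$. We write $\dn z=\{x\mid z\rhd x\}$.

The following examples are all transitive.\footnote{The names of the first two come from personnel testing; see Cascio et al. (1991).}

\begin{description}
\item[Fixed bands.] $X$ is divided into finitely many ordered classes of positive measure, at least two in number, and $z\rhd x$ if $z$ is in a higher class. This is the usual weak order.

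\item[Sliding bands.] $X=[0,1]$ with Lebesgue measure, and $z\rhd x$ if $z>x+\delta$, where $0<\delta<1$.

\item[Interval rules.] There are bounded measurable functions $\ell\le r$, and $z\rhd x$ if $\ell(z)>r(x)$. This class contains the previous two.

\item[Multiple criteria.] $X=[0,1]^d$ with Lebesgue measure, and $z\rhd x$ if $z_k>x_k+\delta_k$ for every $k$, where $0\le\delta_k<1$.
\end{description}

Given a finite measurable partition of $X$, call a pair of cells $(C,C')$ \textbf{mixed} if $C\times C'$ is neither contained in $\rhd$ nor disjoint from it. A rule is \textbf{approximable} if, for every $\eta>0$, there is such a partition whose mixed pairs satisfy $\sum\lambda(C)\lambda(C')<\eta$. This regularity condition is used only in Theorem 5. All the examples above satisfy it, as does every rule with finitely many attributes.\footnote{For an interval rule, divide the real line into finitely many points and intervals so that $\ell$ falls in each interval with probability less than $\eta$. Classify $x$ by the pieces that contain $\ell(x)$ and $r(x)$. A finite intersection of approximable relations is approximable, by taking a common refinement.}

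\subsection{Large markets}

Fix the schools and their rules. A student's type consists of her attributes $x=(x_s)_{s\in S}$ and her preference. The \textbf{reference measure} on types is the product of the measures $\lambda_s$ and the uniform distribution on the $(m+1)!$ preferences.

A \textbf{market} consists of a sequence of capacity vectors, one for each $n$, and a type distribution whose density with respect to the reference measure lies between $1/K$ and $K$ for some constant $K$. Its $n$th problem has $n$ students drawn independently from this distribution. Within these bounds, attributes may be correlated with one another and with preferences. The capacities are unrestricted.

A \textbf{mechanism} measurably assigns a matching, or a lottery over matchings, to each profile of attributes, capacities and reported preferences. It is stable, or constrained efficient, if every matching that it selects has this property for the reports. Students cannot misreport their attributes. Probabilities and expectations below refer to truthful reports.

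\begin{definition}
A stable mechanism with outcome $\mu$ is \textbf{asymptotically constrained efficient} in a market if $\E\Lambda(\mu)=o(n)$. It is \textbf{robustly} so if, for every $\eta>0$, there is $\varepsilon>0$ such that
\begin{equation*}
\Pr\big(\text{some stable }\nu\text{ has }H(\mu,\nu)\le\varepsilon n\text{ and }G(\mu,\nu)\ge\eta n\big)\to0.
\end{equation*}
\end{definition}

The robust property implies the plain one. The distinction matters because a few unmatched students with strong claims can block many Pareto improvements. The robust property also rules out large gains that come at the expense of a negligible group.

Next, let $\pi_i(x,P)$ be the distribution of $i$'s assignment when she has attributes $x$ and reports $P$, while the others are drawn at random and are truthful. Let $\Delta_i(x)$ be the maximum of $\pi_i(x,P')(T)-\pi_i(x,P)(T)$ over all preferences $P,P'$ and all upper contour sets $T$ of $P$. The \textbf{total gain from manipulation} is
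\begin{equation*}
\Gamma=\sum_{i\in I}\E\,\Delta_i(x(i)).
\end{equation*}

\begin{definition}
A mechanism is \textbf{asymptotically strategy-proof} in a market if $\Gamma=o(n)$.
\end{definition}

This adapts strategy-proofness in the large (Azevedo and Budish, 2019) by averaging over students and their attributes. A strategy-proof mechanism has $\Gamma=0$.

\section{CDA mechanism}

We define the mechanism for arbitrary acyclic priorities. The choices in Round 0 may depend on the attributes and on $n$, but on nothing else.

\begin{description}
\item[Round $0$] Choose real \textbf{scores} $u_s(i)$ such that $j\succ_s i$ implies $u_s(j)>u_s(i)$, and such that $u_s(i)\ne u_t(j)$ for all $s,t$ whenever $i\ne j$. Choose \textbf{caps} $c_s(i)$ with
\begin{equation*}
u_s(i)<c_s(i)\le\min\{u_s(j)\mid j\succ_s i\},
\end{equation*}
where the minimum of the empty set is $\infty$. The caps are \textbf{maximal} if the second inequality always holds with equality.

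\item[Round $1$] Let $y(i)=\max_t u_t(i)$ and $v_s(i)=\min\{c_s(i),y(i)\}$. Let $\succ_s^\ast$ rank the students by $v_s$, with ties broken by $u_s$.

\item[Round $2$] Run DA for $\succ^\ast$.
\end{description}

If $j\succ_s i$, then $v_s(j)\ge u_s(j)\ge c_s(i)\ge v_s(i)$ and $u_s(j)>u_s(i)$. Hence $\succ^\ast$ is an extension profile. By Remark 1, \emph{every CDA mechanism is stable and strategy-proof}.

\subsubsection*{Example 1}

Two schools have one seat each and ignore differences of at most 10 points. Let each cap be the score plus 10.

\begin{center}
\begin{tabular}{llll}
 & acceptable schools, best first & $(u_{s_1},u_{s_2})$ & $(v_{s_1},v_{s_2})$ \\ \hline
$i_1$ & $s_2,\ s_1$ & $(95,88)$ & $(95,95)$ \\
$i_2$ & $s_1,\ s_2$ & $(87,94)$ & $(94,94)$ \\
$i_3$ & $s_1$ & $(90,50)$ & $(90,60)$
\end{tabular}
\end{center}

Under DA with raw scores, $i_3$ displaces $i_2$, who displaces $i_1$, who displaces $i_3$. Both $i_1$ and $i_2$ end up at their second choices. Under the CDA mechanism, both obtain their first choices. This outcome is stable because $i_3$ leads $i_2$ by only three points at $s_1$.\bigskip

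To see the general idea, regard $y(i)$ as an income and each school's cutoff in terms of $v_s$ as a price. Every student can afford her own school. She is refused a better school either because she cannot afford it or because her cap is too low. In a trading cycle, someone must move to a school that is no more expensive than her own, so she must have been refused because of her cap. With maximal caps, this means that a student whose score is no higher than the cutoff has priority over her. If the market is thick enough, some such student wants the school and blocks the cycle.

We now make thickness precise. For a school $s$ and a real number $p$, a \textbf{witness} for $(s,p)$ is a student $j$ who has $y(j)<p$ and whose first choice is $s$. She is \textbf{captive} if $s$ is her only acceptable school. Consider the students $i$ such that
\begin{itemize}
\item $c_s(i)\le p\le y(i)$, and
\item at most $k$ witnesses for $(s,p)$ have priority over $i$ at $s$.
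\end{itemize}
Let $N_s(k)$ be the maximum over $p$ of the number of these students. Define $N_s^\circ(k)$ in the same way, counting only captive witnesses. Both functions are nondecreasing and do not depend on the capacities.

\begin{theorem}
Consider any problem with acyclic priorities. Let $\mu$ be the outcome of a CDA mechanism, let $\nu$ be any stable matching, and let $h=H(\mu,\nu)$. Then
\begin{itemize}
\item[(a)] $G(\mu,\nu)\le m\big(h+\sum_s N_s^\circ(h)\big)$, and
\item[(b)] $G(\mu,\nu)\le m\,g_m$, where $g_0=h$ and $g_{k+1}=g_k+\max_s N_s(m g_k)$.
\end{itemize}
\end{theorem}

All proofs are in the Appendix. Part (b) remains useful when no student has a short list.

\section{Ignoring small differences}

In this section every school uses sliding bands with tolerance $\delta\in(0,1)$. We take $u_s(i)=x_s(i)$ and $c_s(i)=x_s(i)+\delta$, so that $v_s$ is the index (\ref{index}).\footnote{Scores coincide with probability zero. In that event, any remaining ties can be broken by name.} A rise in one of a student's scores weakly raises all her indices and changes nobody else's. It therefore never hurts her (Balinski and S\"{o}nmez, 1999).

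\begin{theorem}
Suppose that every school uses sliding bands with tolerance $\delta$ and that $n\ge2$ students are drawn independently from a common distribution. Suppose that the density of the score vector is at most $K$ and that, for each $s$, the joint density of the score vector and the event that $s$ is the first choice is at least $1/K$ on $[0,1]^m$. Then there is a constant $C$, depending only on $m$, $\delta$ and $K$, such that the following holds with probability at least $1-1/n$. For every capacity vector, the CDA outcome $\mu$ for the index (\ref{index}) and every stable matching $\nu$ satisfy
\begin{equation*}
G(\mu,\nu)\le C\big(H(\mu,\nu)+\log n\big).
\end{equation*}
\end{theorem}

Every market satisfies these density conditions for some $K$. Hence, in every market, $\E\Lambda(\mu)=O(\log n)$ and the mechanism is robustly asymptotically constrained efficient. The theorem also covers populations in which every student finds every school acceptable.

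The remaining loss can be removed at little cost to incentives. The next result holds for arbitrary priority rules.

\begin{proposition}
Consider a market with constant $K$ and a CDA mechanism with outcome $\mu$. Any stable mechanism whose outcome always weakly Pareto dominates $\mu$ satisfies $\Gamma\le K^2(m+1)!\,\E\Lambda(\mu)$.
\end{proposition}

By Remark 2, the SIC and EADA mechanisms started from the index (\ref{index}) are therefore exactly constrained efficient, with an average gain from manipulation of $O(\log n/n)$ in every market. This conclusion fails for the most obvious extension profile.

\begin{proposition}
Let two schools use sliding bands with $\delta\le2/5$. Let each have $\lceil n/6\rceil$ seats, and let types follow the reference measure. Then DA with raw scores has $\E\Lambda\ge\delta n/20-o(n)$. Moreover, every constrained efficient mechanism whose outcome always weakly Pareto dominates that of DA with raw scores has $\Gamma\ge\delta n/20-o(n)$.
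\end{proposition}

Thus, in this market, the incentive properties of the SIC and EADA mechanisms are decided by the extension profile from which they start.

By Abdulkadiro\u{g}lu et al. (2009), the CDA mechanism cannot Pareto dominate DA with raw scores across all preference profiles. It can do so, by a wide margin, in a particular population. We illustrate this with a calculation in the continuum model of Azevedo and Leshno (2016).

\subsubsection*{Example 2}

A unit mass of students have independent uniform scores. They find all schools acceptable and rank them uniformly at random, independently of the scores. Each school has capacity $1/(2m)$, and $\delta\le1/2$.

Under either ranking, a student meets the common cutoff $p=2^{-1/m}$ somewhere if and only if $\max_t x_t\ge p$. Half of the students do so, and by symmetry this cutoff clears the market. With raw scores, a matched student chooses among the schools where $x_s\ge p$. Their average number is $2m(1-p)<1.4$. With the index (\ref{index}), she chooses among all schools where $x_s\ge p-\delta$. Their average number is at least $\delta m$. The same students are matched, and nobody is worse off.

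\section{General priority rules}

\subsection{Smooth rules}

A \textbf{score function} for a rule is a bounded measurable $U:X\to[0,\infty)$ with essential infimum zero such that $z\rhd x$ implies $U(z)\ge U(x)$. Its \textbf{ceiling} $b(x)$ is the essential infimum of $U$ over the superiors of $x$, with $b(x)=\infty$ if they form a null set. Let
\begin{equation*}
\alpha(U)=\max_{\theta<\infty}\lambda\{x\mid b(x)=\theta\}.
\end{equation*}
A rule is \textbf{smooth} if it has a score function with $\alpha(U)=0$. Sliding bands are smooth, with $U(x)=x$. Multiple criteria are also smooth: for $U(x)=\sum_k x_k$, the ceiling equals $\sum_k(x_k+\delta_k)$ wherever it is finite.

Given score functions $(U_s)$, the CDA mechanism \textbf{based on} them uses maximal caps and scores that satisfy
\begin{equation*}
U_s(x_s(i))\le u_s(i)<U_s(x_s(i))+1/n.
\end{equation*}
Scores that also meet the conditions of Round 0 are obtained by adding small amounts that increase along a linear extension of $\succ_s$.

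\begin{theorem}
If every school's rule is smooth, then the CDA mechanism based on score functions with $\alpha(U_s)=0$ is robustly asymptotically constrained efficient in every market. The rules need not be transitive.
\end{theorem}

\subsection{Cliffs}

\begin{definition}
A \textbf{cliff} of height $\gamma>0$ is a measurable set $A\subseteq X$ such that, for almost every $z$, the measure $\lambda(A\cap\dn z)$ is either zero or at least $\gamma$, and the second case has positive probability.
\end{definition}

Under fixed bands, every class other than the highest is a cliff.

\begin{theorem}
Suppose that the rules of two schools have cliffs of height $\gamma$. Then there is a market in which every stable mechanism satisfies
\begin{equation*}
\E\Lambda(\mu)+\Gamma\ge\gamma n/25
\end{equation*}
for all sufficiently large $n$.
\end{theorem}

The mechanism may be random and may be tailored to the market. The manipulation in the proof is of the kind familiar from Erdil and Ergin (2008): a student can gain by listing a school at which she has high priority and then trading it away. The cliff makes this a concern for a positive fraction of the students. A school that is only slightly short of seats cannot refuse anyone who outranks part of the cliff, because it would then have to refuse too many others. It must therefore ration within the cliff, and no claimant is left who could block the trades.

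\subsection{Characterization}

We can now say exactly when the two goals are compatible.

\begin{theorem}
Suppose that every school's rule is transitive and approximable. The following statements are equivalent.
\begin{itemize}
\item[(i)] At most one school's rule has a cliff.
\item[(ii)] Some CDA mechanism, which is stable and strategy-proof, is asymptotically constrained efficient in every market.
\item[(iii)] Some constrained efficient mechanism is asymptotically strategy-proof in every market.
\item[(iv)] For every market, some stable mechanism is both asymptotically strategy-proof and asymptotically constrained efficient in that market.
\end{itemize}
In (iii), one can take the SIC or the EADA mechanism started from the extension profile in (ii).
\end{theorem}

Thus, neither randomization, nor knowledge of the distribution, nor approximate incentives enlarge the class of rules that a tie-breaking can handle. Statement (ii) concerns the plain notion of efficiency. For a common interval rule, the two cases separate more sharply.

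\begin{corollary}
Suppose that all schools use the same interval rule. Call a set of attributes of positive measure a \textbf{mass tie} if its members have, up to null sets, the same set of superiors, and that set has positive measure.
\begin{itemize}
\item[(a)] If there is no mass tie, some CDA mechanism is robustly asymptotically constrained efficient in every market.
\item[(b)] If there is a mass tie, there is a market in which no stable mechanism is both asymptotically strategy-proof and asymptotically constrained efficient.
\end{itemize}
\end{corollary}

\section*{Concluding Remarks}

In the large markets studied here, the conflict between strategy-proofness and constrained efficiency comes from cliffs. Weak orders with finitely many classes have them whenever they rank anybody, so the conflict looks unavoidable as long as attention is confined to that domain. An authority that wishes to disregard small differences in continuous scores has a reason to use a sliding band instead of fixed grades. It can then keep DA and change only the index by which applicants are ranked.

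The results have limits. The number of schools is fixed, and our constant in Theorem 2 grows rapidly with it. The density condition requires each school's attributes to have some variation of their own. Priorities are set by policy, and we do not address the incentives of students who choose whether to waive them. Finally, outside the case of Corollary 1, we have a sufficient condition for robust efficiency but no characterization. It remains open what can be achieved when the number of schools grows with the number of students.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Che, Y.-K., Yasuda, Y. 2015. Expanding ``choice'' in school choice. American Economic Journal: Microeconomics 7(1), 1--42.

\item Abdulkadiro\u{g}lu, A., Pathak, P.A., Roth, A.E. 2009. Strategy-proofness versus efficiency in matching with indifferences: redesigning the NYC high school match. American Economic Review 99(5), 1954--1978.

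\item Azevedo, E.M., Budish, E. 2019. Strategy-proofness in the large. Review of Economic Studies 86(1), 81--116.

\item Azevedo, E.M., Leshno, J.D. 2016. A supply and demand framework for two-sided matching markets. Journal of Political Economy 124(5), 1235--1268.

\item Balinski, M., S\"{o}nmez, T. 1999. A tale of two mechanisms: student placement. Journal of Economic Theory 84(1), 73--94.

\item Cascio, W.F., Outtz, J., Zedeck, S., Goldstein, I.L. 1991. Statistical implications of six methods of test score use in personnel selection. Human Performance 4(4), 233--264.

\item Che, Y.-K., Tercieux, O. 2019. Efficiency and stability in large matching markets. Journal of Political Economy 127(5), 2301--2342.

\item Dubins, L.E., Freedman, D.A. 1981. Machiavelli and the Gale--Shapley algorithm. American Mathematical Monthly 88(7), 485--494.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial fairness. Theoretical Economics 14(4), 1309--1346.

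\item Dur, U., Morrill, T. 2018. Competitive equilibria in school assignment. Games and Economic Behavior 108, 269--274.

\item Ehlers, L., Westkamp, A. 2018. Strategy-proof tie-breaking in matching with priorities. Theoretical Economics 13(3), 1009--1041.

\item Erdil, A. 2014. Strategy-proof stochastic assignment. Journal of Economic Theory 151, 146--162.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. American Economic Review 98(3), 669--689.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. American Mathematical Monthly 69(1), 9--15.

\item Hamdan, A. 2026. Very justified envy. Mimeo, available at arXiv:2609.07682.

\item Huang, C., Tang, Q., Wang, Z. 2017. Epsilon-stability in school choice. Social Choice and Welfare 49, doi:10.1007/s00355-017-1060-x.

\item Kesten, O. 2010. School choice with consent. Quarterly Journal of Economics 125(3), 1297--1348.

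\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice under partial priorities. International Journal of Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. Mimeo, available at arXiv:2609.12543.

\item Leshno, J.D., Lo, I. 2021. The cutoff structure of top trading cycles in school choice. Review of Economic Studies 88(4), 1582--1623.

\item Roth, A.E. 1982. The economics of matching: stability and incentives. Mathematics of Operations Research 7(4), 617--628.
\end{description}

\section*{Appendix}

We begin with the finite problem. Let $\mu$ be a CDA outcome. The \textbf{cutoff} $p_s$ is the largest value of $v_s$ among the claimants of $s$ at $\mu$. We set $p_s=-\infty$ if $s$ has no claimant, and $p_\emptyset=-\infty$. Since $\mu$ is stable for $\succ^\ast$, every student assigned to $s$ has $v_s\ge p_s$. Therefore
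\begin{equation}
y(i)\ge p_{\mu(i)}\quad\text{for all }i\in I. \label{budget}
\end{equation}
We say that $i$ is \textbf{capped} at $s$ if $c_s(i)\le p_s\le y(i)$.

\begin{lemma}
Let $i_1,\dots,i_k$, with $k\ge2$, be distinct students such that each $i_l$ is a claimant of the school $\mu(i_{l+1})$, where indices are taken modulo $k$. Then, for some $l$, the school $\mu(i_{l+1})$ has the lowest cutoff among these schools and $i_l$ is capped at it.
\end{lemma}

\textbf{Proof.} Let $t=\mu(i_{l+1})$ have the lowest cutoff $p$. By (\ref{budget}),
\begin{equation*}
y(i_l)\ge p_{\mu(i_l)}\ge p\ge v_t(i_l)=\min\{c_t(i_l),y(i_l)\}.
\end{equation*}
If $i_l$ is not capped at $t$, then $c_t(i_l)>p$, and so $y(i_l)=p_{\mu(i_l)}=p$. In that case $\mu(i_l)$ also has the lowest cutoff. The same argument shows that either $i_{l-1}$ is capped at $\mu(i_l)$ or $y(i_{l-1})=p$. The latter is impossible, because different students have different scores. \textbf{Q.E.D.}

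\subparagraph*{Proof of Theorem 1}

Call $i$ a gainer if she prefers $\nu$ to $\mu$. Form a directed multigraph on $S\cup\{\emptyset\}$ with one arc from $\mu(i)$ to $\nu(i)$ for each gainer $i$. Since $\mu$ is stable, no arc enters $\emptyset$, and every school entered by an arc is full at $\mu$. Hence the indegree of a school exceeds its outdegree by at most the number of its students under $\mu$ who are worse off under $\nu$. The positive excesses therefore sum to at most $h$.

Remove simple cycles until none is left, and then remove maximal paths one at a time. Removing a cycle changes no excess. Removing a maximal path from an acyclic graph lowers the sum of the positive excesses by one. We thus divide the arcs into cycles and at most $h$ paths, each with at most $m$ arcs.

Let $e_s$ be the number of gainers who are assigned to $s$ by $\nu$ and are capped at $s$. By Lemma 1, each cycle contains such a gainer for a school with the lowest cutoff in that cycle. Consequently,
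\begin{equation}
G(\mu,\nu)\le m\Big(h+\sum_s e_s\Big), \label{all}
\end{equation}
and, for every real $p$,
\begin{equation}
\#\{\text{gainers }j\mid p_{\mu(j)}<p\}\le m\Big(h+\sum_{t:\,p_t<p}e_t\Big). \label{low}
\end{equation}

Let $i$ be counted in $e_s$, and let $j\succ_s i$ be a witness for $(s,p_s)$. By (\ref{budget}), $p_{\mu(j)}\le y(j)<p_s$, so $\mu(j)\ne s$. Since $\nu$ is stable, $\nu(i)=s$ and $s$ is $j$'s first choice, we have $\nu(j)=s$. Thus, $j$ is a gainer with $p_{\mu(j)}<p_s$.

(a) If $j$ is captive, then $\mu(j)=\emptyset$. An arc that leaves $\emptyset$ lies on no cycle, and each path has at most one such arc. So at most $h$ captive witnesses have priority over $i$. Hence $e_s\le N_s^\circ(h)$, and (\ref{all}) gives the result.

(b) Number the schools so that $p_{s_1}\le\dots\le p_{s_m}$. We show by induction that $h+e_{s_1}+\dots+e_{s_k}\le g_k$. This holds for $k=0$. If it holds for $k$, then by (\ref{low}) at most $mg_k$ witnesses have priority over any student counted in $e_{s_{k+1}}$. Hence $e_{s_{k+1}}\le N_{s_{k+1}}(mg_k)$, which proves the claim for $k+1$. Now apply (\ref{all}). \textbf{Q.E.D.}

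\subparagraph*{Proof of Theorem 2}

Call $j$ an $s$-specialist if her first choice is $s$ and $y(j)=x_s(j)$. Let $\beta=\delta^{m-1}/K$. For any interval $J\subseteq[\delta,1]$, a student is an $s$-specialist with $x_s\in J$ with probability at least $\beta|J|$.

Let $w=C_0\log n/n$, where $C_0\ge2$, and cover $[0,1]$ by at most $n$ grid intervals $[lw,(l+1)w)$. Consider the event that, for every $s$,
\begin{itemize}
\item every grid interval contained in $[\delta,1]$ contains the scores $x_s$ of at least $\beta nw/2$ $s$-specialists, and
\item every grid interval contains the scores $x_s$ of at most $2Knw$ students.
\end{itemize}
By the Chernoff bounds, this event fails with probability at most $2mn\exp(-\beta nw/8)$. This is at most $1/n$ for all $n\ge2$ if $C_0$ is large enough in terms of $m$ and $\beta$. Suppose that the event holds and that all scores are distinct.

Fix $s$, $p$ and $k$. Let $i$ satisfy $c_s(i)\le p\le y(i)$, and put $d=p-\delta-x_s(i)\ge0$. The interval $(p-d,p)$ lies in $[\delta,1]$ and contains at least $d/w-2$ grid intervals. Every $s$-specialist whose score lies in it is a witness for $(s,p)$ and has priority over $i$. If at most $k$ witnesses have priority over $i$, it follows that
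\begin{equation*}
d\le d^\ast:=2w+\frac{2k}{\beta n}.
\end{equation*}
The scores of all such students $i$ lie in an interval of length $d^\ast$, which meets at most $d^\ast/w+2$ grid intervals. Therefore
\begin{equation*}
N_s(k)\le8Knw+4Kk/\beta\le C_1(k+\log n)
\end{equation*}
for a constant $C_1$ that depends only on $m$, $\delta$ and $K$. In Theorem 1(b), we then have $g_{k+1}+\log n\le(1+mC_1)(g_k+\log n)$. The result follows with $C=m(1+mC_1)^m$. The event does not involve the capacities. \textbf{Q.E.D.}

\subparagraph*{Proof of Proposition 1}

Let $d_i(x,P)$ be the probability that the two mechanisms give $i$ different assignments when she has attributes $x$ and reports $P$. Since the CDA mechanism is strategy-proof, the gain from reporting $P'$ instead of $P$ under the other mechanism is at most $d_i(x,P)+d_i(x,P')$. Hence $\Delta_i(x)\le\sum_P d_i(x,P)$.

Conditional on $x$, every preference has probability at least $1/(K^2(m+1)!)$. Thus, $\Gamma$ is at most $K^2(m+1)!$ times the expected number of students whose assignments differ. That number is at most $\Lambda(\mu)$. \textbf{Q.E.D.}

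\subparagraph*{Proof of Proposition 2}

Let $\mu$ be the outcome of DA with raw scores, and let $p_s$ now be the highest raw score of a claimant of $s$. With probability tending to one, $2/5\le p_s\le7/10$ for both schools. Indeed, a lower value, or the absence of claimants, would require $s$ to admit all of the roughly $n/5$ students who rank it first and score at least $2/5$. A higher value would require $s$ to be filled from the roughly $3n/20$ students who find it acceptable and score above $7/10$.

Let $t$ denote the other school, and call the preference $s,t,\emptyset$ the long list for $s$. Let $T_s$ be the set of students who have this list and satisfy $p_s-\delta<x_s<p_s$ and $x_t>7/10$. They are assigned to $t$. By the Glivenko--Cantelli theorem, $|T_s|/n\to\delta/20$ in probability.

Let $\nu$ be a constrained efficient matching that weakly Pareto dominates $\mu$. A claimant of $s$ at $\nu$ is also a claimant at $\mu$, so she has priority over no member of $T_s$. If a member of each of the two sets were still at her second choice, exchanging their seats would be a stable Pareto improvement. Hence $\nu$ moves all members of one of the two sets to their first choice. Such a $\nu$ exists by finiteness, which proves the bound on $\E\Lambda$.

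Now consider a mechanism as in the statement. Let $\rho_{i,s}(x)$ be the probability that it assigns $i$ to $s$ while DA does not, given that $i$ has attributes $x$ and reports the long list for $s$. If $i$ instead lists only $s$, then by Remark 3 she obtains $s$ exactly when DA gives it to her. By strategy-proofness, DA gives her $s$ under one of these two reports if and only if it does so under the other. Thus, a student who finds only $s$ acceptable gains $\rho_{i,s}(x)$ from the long list, and $\Delta_i(x)\ge\rho_{i,s}(x)$. Therefore
\begin{equation*}
\frac{\delta n}{20}-o(n)\le\sum_i\sum_s\frac16\,\E\rho_{i,s}(x(i))\le\Gamma.
\end{equation*}
\textbf{Q.E.D.}\bigskip

The next lemma is used for both Theorem 3 and Theorem 5.

\begin{lemma}
Fix score functions $(U_s)$, a constant $K$ and $\eta>0$. There is $\varepsilon>0$ such that the CDA mechanism based on $(U_s)$ satisfies
\begin{equation*}
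N_s^\circ(\varepsilon n)\le(K\alpha(U_s)+\eta)\,n\quad\text{for all }s
\end{equation*}
with probability tending to one, uniformly over the markets with constant $K$.
\end{lemma}

\textbf{Proof.} It suffices to treat one school $s$. Write $\alpha=\alpha(U_s)$, let $b$ be the ceiling of $U_s$, and put $\eta'=\eta/(3K)$. The finite values of $b$ are bounded. By compactness, there is $w>0$ such that $b$ falls in any interval of length $2w$ with $\lambda_s$-probability at most $\alpha+\eta'$. Let $\theta_l=lw$. We consider the finitely many $l\ge0$ with $\theta_l\le1+\max_t\sup U_t$.

Call a student $l$-low if she finds only $s$ acceptable and $U_t(x_t)<\theta_l$ for all $t$. For $x\in X_s$, the probability that a student is $l$-low and that her attribute at $s$ is a superior of $x$ is at least
\begin{equation*}
\omega_l(x)=\frac{1}{K(m+1)!}\,\lambda_s\{z\mid z\rhd_s x,\ U_s(z)<\theta_l\}\prod_{t\ne s}\lambda_t\{U_t<\theta_l\}.
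\end{equation*}
Since every $U_t$ has essential infimum zero, $\omega_l(x)>0$ whenever $b(x)<\theta_l$. We can therefore choose $\varepsilon>0$ so that each set $\{b<\theta_l,\ \omega_l\le2\varepsilon\}$ has measure at most $\eta'$. Let $Z_l$ be the union of this set and $\{\theta_l\le b<\theta_{l+2}\}$. Then $\lambda_s(Z_l)\le\alpha+2\eta'$.

The following statements hold with probability tending to one, uniformly over the markets with constant $K$.
\begin{itemize}
\item[(A)] For each $l$, at most $(K\alpha+\eta)n$ students have $x_s\in Z_l$.
\item[(B)] For each $l$ and each $i$ with $\omega_l(x_s(i))>2\varepsilon$, more than $\varepsilon n$ students are $l$-low and have priority over $i$ at $s$.
\item[(C)] For each $i$, $b(x_s(i))\le c_s(i)$.
\end{itemize}
Statements (A) and (B) follow from Hoeffding's inequality and a union bound. Statement (C) holds almost surely, because the caps are maximal and, by Fubini's theorem, the pairs $(z,x)$ with $z\rhd_s x$ and $U_s(z)<b(x)$ form a null set.

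Assume (A)--(C) and $n\ge1/w$. Take any $p$ that lies between some student's cap and her best score, and let $l=\max\{0,\lfloor p/w\rfloor-1\}$. Then $p<\theta_{l+2}$. Suppose that $c_s(i)\le p$ and $x_s(i)\notin Z_l$. By (C), $b(x_s(i))<\theta_{l+2}$. Since $x_s(i)\notin Z_l$, we obtain $b(x_s(i))<\theta_l$ and $\omega_l(x_s(i))>2\varepsilon$.

In particular, $l\ge1$. Every $l$-low student therefore has $y<\theta_l+1/n\le p$ and is a captive witness for $(s,p)$. By (B), more than $\varepsilon n$ of them have priority over $i$. Hence only students with $x_s\in Z_l$ are counted for this $p$, and (A) completes the proof. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 3}

Fix a market and $\eta>0$. Apply Lemma 2 with $\eta/(2m^2)$ in place of $\eta$. Since $N_s^\circ$ is nondecreasing, we may take $\varepsilon<\eta/(2m)$. By Theorem 1(a), with probability tending to one, every stable $\nu$ with $H(\mu,\nu)\le\varepsilon n$ satisfies $G(\mu,\nu)\le m\varepsilon n+\eta n/2<\eta n$. \textbf{Q.E.D.}

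\subparagraph*{Proof of Theorem 4}

Let schools $1$ and $2$ have cliffs $A_1$ and $A_2$ of height $\gamma$. In this proof, $s$ is one of these two schools and $t$ is the other. The set $B_s=\{z\mid\lambda_s(A_s\cap\dn z)\ge\gamma\}$ has positive measure. Put $a=\gamma/20$ and $\kappa=a/10$.

\emph{The market.} With probability $\kappa$, a student is \emph{generic} and her type is drawn from the reference measure. Otherwise she is, with equal probabilities, a short or a long $s$-student for $s=1$ or $s=2$. The attributes of an $s$-student are drawn from the reference measure conditioned on $x_s\in A_s$ and $x_t\in B_t$. A short $s$-student finds only $s$ acceptable. A long $s$-student ranks $s$ first, $t$ second and $\emptyset$ third. The resulting density is bounded and is at least $\kappa$. Schools $1$ and $2$ each have $\lceil((1-\kappa)/2-a)n\rceil$ seats, and every other school has one.

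With probability tending to one, the following statements hold.
\begin{itemize}
\item[(A)] The number of students of each of the five kinds is within $n^{2/3}$ of its mean.
\item[(B)] Every student with $x_s\in B_s$ has priority at $s$ over at least $\gamma n/5$ short $s$-students.
\item[(C)] No student with $x_s\notin B_s$ has priority at $s$ over a student with $x_s\in A_s$.
\end{itemize}
Statements (A) and (B) follow from Hoeffding's inequality and a union bound, since $(1-\kappa)\gamma/4>\gamma/5$. Statement (C) holds almost surely by the definition of a cliff.

For a matching $\mu$, let $\sigma_s$ and $\tau_s$ be the numbers of short and of long $s$-students who are not assigned to $s$.

\emph{Stable matchings.} Assume (A)--(C), and let $\mu$ be stable. Each of the two schools is the first choice of more students than it has seats, so both are full. Generic students take at most $\kappa n+o(n)$ of their seats. Hence the number of unmatched non-generic students lies between $2an-o(n)$ and $(2a+\kappa)n+o(n)$.

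No claimant of $s$ has $x_s\in B_s$. Otherwise, by (B) and stability, at least $\gamma n/5$ short $s$-students would be unmatched, whereas $2a+\kappa<\gamma/5$. A long $s$-student has $x_t\in B_t$, so she is not a claimant of $t$. She is therefore assigned to $s$ or to $t$. It follows that
\begin{equation}
\sigma_1+\sigma_2\ge2an-o(n). \label{short}
\end{equation}
Counting the students who fill school $s$ gives
\begin{equation*}
q_s\le(1-\kappa)n/2-\sigma_s-\tau_s+\tau_t+\kappa n+o(n).
\end{equation*}
Hence $|\tau_1-\tau_2|\le(a+\kappa)n+o(n)$.

Now let $\min\{\tau_1,\tau_2\}$ long $1$-students at school $2$ exchange seats with as many long $2$-students at school $1$. This is a Pareto improvement that preserves enrollments and creates no new claimant. Each newcomer at $s$ has $x_s\in A_s$, so by (C) no claimant has priority over her. The new matching is therefore stable, and
\begin{equation}
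\Lambda(\mu)\ge2\min\{\tau_1,\tau_2\}\ge\tau_1+\tau_2-(a+\kappa)n-o(n). \label{swap}
\end{equation}

\emph{Incentives.} Let $\mu$ be the outcome of a stable mechanism. Short and long $s$-students are equally likely and have the same attribute distribution $F_s$. Hence
\begin{equation*}
\E\sigma_s-\E\tau_s=\frac{1-\kappa}{4}\sum_i\int\big[\pi_i(x,\text{long})(s)-\pi_i(x,\text{short})(s)\big]\,dF_s(x),
\end{equation*}
where the order of the unacceptable schools in each list is fixed arbitrarily. The integrand is the gain of a short $s$-student who reports the long list, so it is at most $\Delta_i(x)$. Summing over $s$ gives $\E(\sigma_1+\sigma_2)-\E(\tau_1+\tau_2)\le\Gamma$.

Taking expectations in (\ref{short}) and (\ref{swap}), we conclude that
\begin{equation*}
\E\Lambda(\mu)+\Gamma\ge(a-\kappa)n-o(n).
\end{equation*}
Since $a-\kappa=9\gamma/200>\gamma/25$, the result follows. \textbf{Q.E.D.}\bigskip

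We need two more lemmas for Theorem 5. For a measurable $D\subseteq X$, let
\begin{equation*}
D^{\dn}=\{x\mid\lambda\{z\in D\mid z\rhd x\}>0\}.
\end{equation*}
This operation preserves finite unions and is unaffected by null changes in $D$. By Fubini's theorem, for every measurable $A$,
\begin{equation}
\lambda(A\cap D^{\dn})=0\iff\lambda(A\cap\dn z)=0\text{ for almost every }z\in D. \label{fub}
\end{equation}
We call $D$ a \textbf{lower set} if $\dn z\subseteq D$ for all $z\in D$.

\begin{lemma}
If a rule is transitive and approximable and has no cliff, then for every $\eta>0$ it has a score function with $\alpha(U)\le\eta$.
\end{lemma}

\textbf{Proof.} First, we show that for every $A\subseteq X^{\dn}$ of positive measure there is $D$ with
\begin{equation}
0<\lambda(A\cap D^{\dn})<\eta. \label{step}
\end{equation}
By (\ref{fub}), $\lambda(A\cap\dn z)>0$ with positive probability. Since $A$ is not a cliff of height $\eta/2$, the set $Z=\{z\mid0<\lambda(A\cap\dn z)<\eta/2\}$ has positive measure.

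Take a partition whose mixed pairs have total measure less than $\lambda(Z)\eta/2$. For a cell $C$, let $M(C)$ be the union of the cells $C'$ such that $(C,C')$ is mixed. The cells with $\lambda(M(C))\ge\eta/2$ have total measure less than $\lambda(Z)$. Hence some cell has $\lambda(M(C))<\eta/2$ and $\lambda(C\cap Z)>0$. Put $D=C\cap Z$. For any $z\in D$ we have $D^{\dn}\subseteq\dn z\cup M(C)$, which gives the upper bound in (\ref{step}). The lower bound follows from (\ref{fub}).

Second, we cover $X^{\dn}$ in small steps. Let $A_0=X^{\dn}$. If $\lambda(A_{k-1})>0$, choose $D_k$ satisfying (\ref{step}) for $A_{k-1}$, with $\lambda(A_{k-1}\cap D_k^{\dn})$ at least half of its supremum over all such sets. Otherwise let $D_k=\emptyset$. Put $A_k=A_{k-1}\setminus D_k^{\dn}$.

Suppose that $A_\infty=\bigcap_k A_k$ has positive measure. A set $D$ that satisfies (\ref{step}) for $A_\infty$ also satisfies it for $A_{k-1}$ when $k$ is large. Then infinitely many of the disjoint sets $A_{k-1}\cap D_k^{\dn}$ have measure at least $\lambda(A_\infty\cap D^{\dn})/2>0$, which is impossible. Hence $\lambda(A_{L-1})<\eta$ for some $L$. Let $E_k=D_1\cup\dots\cup D_k$ for $0\le k<L$, and let $E_L=X$. Then
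\begin{equation*}
\lambda(E_k^{\dn}\setminus E_{k-1}^{\dn})<\eta\quad\text{for }k=1,\dots,L.
\end{equation*}

Finally, we turn these sets into a score function. Let $\bar E_0=\emptyset$, $\bar E_L=X$, and
\begin{equation*}
\bar E_k=\{z\mid\lambda(\dn z\setminus E_k^{\dn})=0\}\quad\text{for }0<k<L.
\end{equation*}
These sets increase with $k$, and they are lower sets by transitivity. Apply (\ref{fub}) with $A=X\setminus E_k^{\dn}$. Taking $D=E_k$ shows that $E_k\subseteq\bar E_k$ up to a null set. Taking $D=\bar E_k$ shows that $\bar E_k^{\dn}\subseteq E_k^{\dn}$ up to a null set. Thus, $\bar E_k^{\dn}$ and $E_k^{\dn}$ agree up to a null set.

Let $V(z)=\min\{k\mid z\in\bar E_k\}$. Then $z\rhd x$ implies $V(z)\ge V(x)$. The essential infimum of $V$ over the superiors of $x$ equals $k$ exactly when $x\in\bar E_k^{\dn}\setminus\bar E_{k-1}^{\dn}$, and this set has measure less than $\eta$. Hence $U=\max\{V-\operatorname{ess\,inf}V,\,0\}$ is the required score function. \textbf{Q.E.D.}

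\begin{lemma}
For every transitive rule and every $\eta>0$, there is a lower set $D$ with $\lambda(D)>0$ and $\lambda(D^{\dn})\le\eta$.
\end{lemma}

\textbf{Proof.} By transitivity, $D_\theta=\{z\mid\lambda(\dn z)\le\theta\}$ is a lower set for each $\theta\ge0$. If $\lambda(D_0)>0$, take $D=D_0$, for which $D^{\dn}$ is null by (\ref{fub}).

Otherwise, $\lambda(D_\theta^{\dn})\le\lambda(D_\theta)\to0$ as $\theta\to0$. It remains to show that $\lambda(D_\theta)>0$ for $\theta>0$. If not, then in a sufficiently large independent sample from $\lambda$, every point is a superior of another point with positive probability. Such a sample contains a cycle, which is a contradiction. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 5}

Remark 2 and Proposition 1 show that (ii) implies (iii), and they also give the last sentence of the theorem. Clearly, (iii) implies (iv). A cliff is also a cliff of every smaller height, so Theorem 4 shows that (iv) implies (i). It remains to derive (ii) from (i).

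Fix an integer $k\ge1$. For each school $s$ without a cliff, use Lemma 3 to choose $U_s$ with $\alpha(U_s)\le1/k^2$. If a school $t$ has a cliff, take $D$ from Lemma 4 with $\eta=1/k^2$. Set $U_t=0$ on $D$ and $U_t=M$ elsewhere, where $M=1+\max_{s\ne t}\sup U_s$. This is a score function, because $D$ is a lower set of positive measure. Consider the CDA mechanism based on these functions.

We first bound $N_t^\circ(0)$ for the school with a cliff, if there is one. Suppose that $c_t(i)\le y(i)$. Since $u_t(i)<c_t(i)$, the best score of $i$ is attained at another school, and so $c_t(i)\le y(i)<M$. As the caps are maximal, a student whose attribute lies in $D$ has priority over $i$ at $t$. Almost surely, this implies $x_t(i)\in D^{\dn}$. Hence $N_t^\circ(0)$ is at most the number of students with $x_t\in D^{\dn}$.

Now apply Hoeffding's inequality to this number, and apply Lemma 2, with $K=k$ and $\eta=1/k$, to the other schools. We obtain $n_k$ such that, for all $n\ge n_k$ and all markets with constant $k$,
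\begin{equation*}
\Pr\big(N_s^\circ(0)\le2n/k\text{ for all }s\big)\ge1-1/k.
\end{equation*}
Theorem 1(a) with $h=0$ then gives $\E\Lambda(\mu)\le(2m^2+1)n/k$.

We may take $n_1<n_2<\cdots$. Use the $k$th family of score functions when $n_k\le n<n_{k+1}$, and the first family when $n<n_1$. This defines a single CDA mechanism. Every market has constant $k$ for all large $k$, so $\E\Lambda(\mu)=o(n)$ in every market. \textbf{Q.E.D.}

\subparagraph*{Proof of Corollary 1}

(a) Subtract a constant from $\ell$ and $r$ so that $\ell$ has essential infimum zero. Then $U=\max\{\ell,0\}$ is a score function that equals $\ell$ almost everywhere. Suppose that its ceiling takes a finite value $\theta$ on a set of positive measure. Every $x$ in this set has $r(x)\le\theta$, and its superiors have positive measure. If $r(x)=\theta$, the superiors of $x$ form the set $\{\ell>\theta\}$. If $r(x)<\theta$, they form the set $\{\ell\ge\theta\}$ up to a null set. One of these two cases has positive measure and gives a mass tie. Hence, if there is no mass tie, the rule is smooth and Theorem 3 applies.

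(b) Let $A$ be a mass tie with the common set of superiors $B$. By Fubini's theorem, $\lambda(A\cap\dn z)$ equals $\lambda(A)$ for almost every $z\in B$ and zero for almost every $z\notin B$. Thus, $A$ is a cliff of height $\lambda(A)$, and Theorem 4 applies. \textbf{Q.E.D.}

\end{document}
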